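# The Price of Multi-view Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-view intact space learning infers a latent point from $m$ views by minimizing an average Cauchy loss plus a ridge penalty $\lambda\|x\|^2$. Its multi-view stability is the total change in the $m$ losses when one input coordinate moves by at most $\tau$. We determine how small this quantity can be made, for unit Cauchy scale, view matrices of norm at most one, and $\tau\le1$. If $\lambda$ and $\varepsilon$ are below absolute constants and $m\ge1/\lambda$, there are scalar views on which every inference rule with expected excess objective at most $\varepsilon$ has expected stability $\Omega(\min\{m,\tau/(\lambda\varepsilon)\})$. A randomized rule, which need not be efficient, attains this bound up to a factor $O(\log(1/\lambda)\log(1/\varepsilon))$, whatever the dimensions of the latent space and the views. For exact minimization, the worst-case stability has order $\tau$, $m^{2/3}\tau^{1/3}$ or $m$ according as a fixed $\lambda$ is above, at or below $1/8$. Thus the published $O(\sqrt{m\tau/\lambda})$ bound fails without the local convexity assumed in its proof. We also show that, for $\lambda\le1/16$ and $m\ge4/\lambda$ i.i.d. views, the minimax excess population objective is $1/\sqrt{\lambda m}$ up to logarithms, uniformly over all dimensions.

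## 1 Introduction

An object is often observed through many sensors or feature extractors, none of which describes it fully. The Multi-view Intact Space Learning (MISL) model of Xu, Tao and Xu [1] treats these observations as linear images of one latent point and fits that point with the Cauchy loss. To explain the benefit of combining views, they introduced *multi-view stability*, which measures how far a perturbation of one view spreads to the losses of all views. They bounded it by a quantity of order $\sqrt{m\tau/\lambda}$ and used this in their generalization analysis.

Stability is a classical route to generalization [2]. The closest relative of multi-view stability is the collective stability of London et al. [3], [4], which can be bounded when inference is strongly convex. Chen, Jin and Yu [5] proved trade-offs between uniform stability and optimization error for convex losses. Without convexity, a global minimizer can jump as the data vary, as has long been known in image reconstruction [6].

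Randomization is the usual remedy. The exponential mechanism [7] samples from a Gibbs distribution, which changes slowly with the data. At inverse temperature $\kappa$, the standard bound on its optimization error is $d/\kappa$ up to a logarithm, where $d$ is the dimension [8].

Lower bounds against all randomized algorithms are more recent. Fleming and Yoshida [9] proved polynomial sensitivity lower bounds for approximating constraint satisfaction problems. Yoshida and Zhang [10] derived sensitivity lower bounds from locally testable codes.

These results leave three questions about MISL open. First, the proof in [1] assumes that the Cauchy risk is convex between the two solutions being compared, so the unconditional stability is unknown. Second, lower bounds for discrete constraints do not say how stability depends on accuracy and regularization for a fixed smooth loss. Finally, an intact space may have larger dimension than any view, so a useful upper bound should not depend on the dimension.

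In this paper, we answer these questions up to logarithmic factors. Our main result is a lower bound of order $\min\{m,\tau/(\lambda\varepsilon)\}$ for all $\varepsilon$-accurate rules, when $\lambda$ and $\varepsilon$ are small and $m\ge1/\lambda$. We match it with a sampler that randomizes the weights of the views. We also locate the regularization threshold below which accurate deterministic rules must jump, and we determine how many random views are needed to approach the population optimum.

Section 2 formulates the problem and Section 3 describes the sampler. Section 4 states the results, Section 5 gives a toy example, and Section 6 concludes. The proofs are in Section 7.

## 2 Problem Formulation

### 2.1 Inference in the Intact Space

Fix view matrices $W_v\in\mathbb R^{D_v\times d}$ for $1\le v\le m$. For a multi-view example $z=(z_1,\dots,z_m)$, the inference step of MISL minimizes

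$$
J_z(x)=\frac1m\sum_{v=1}^m f_v(z,x)+\lambda\|x\|^2,\qquad f_v(z,x)=\phi(z_v-W_vx),
$$

where $\phi(r)=\log(1+\|r\|^2)$ and $\lambda>0$. Throughout, $\|W_v\|\le1$ in operator norm. The model of [1], with Cauchy scale $c$, norm bound $\Omega$ and penalty $C_2$, reduces to this form with $\lambda=C_2c^2/\Omega^2$ when $z$ is measured in units of $c$.

We use the elementary bounds

$$
\|\nabla\phi\|\le1,\qquad -\tfrac14I\preceq\nabla^2\phi\preceq2I,\qquad \phi(r+r')\le\phi(r)+\phi(r')+\log2. \tag{1}
$$

For scalar $r$,

$$
\chi(r):=\phi''(r)+\frac14=\frac{(r^2-3)^2}{4(1+r^2)^2}. \tag{2}
$$

Every minimizer of $J_z$ lies in the ball $B=\{\|x\|\le1/(2\lambda)\}$. Each $f_v$ is 1-Lipschitz in $x$ and in $z_v$. By (1), its oscillation over $x\in B$ is at most

$$
\Lambda=\log(2+2\lambda^{-2}).
$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 2.2 Accuracy and Stability

An *encoder* is a measurable map $X$ from an example $z$ and a random seed to $\mathbb R^d$. It may depend on the view matrices and on all parameters, and its running time is unrestricted. Write $f=(f_1,\dots,f_m)$.

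**Definition 1.** An encoder is *$\varepsilon$-accurate* if $\mathbb E J_z(X(z))\le\min J_z+\varepsilon$ for every $z$. Its *multi-view stability* is

$$
\beta(\tau)=\sup_{z,\hat z}\ \mathbb E\,\big\|f(z,X(z))-f(\hat z,X(\hat z))\big\|_1 .
$$

Here $z$ and $\hat z$ differ in one coordinate of one view, by at most $\tau$, and both runs use the same seed.

For the exact minimizer, this is the quantity estimated in [1, Proposition 2]. In our units, that estimate reads

$$
\beta(\tau)\le\sqrt2\,\tau+128^{1/4}\sqrt{m\tau/\lambda}. \tag{3}
$$

If $z$ and $z'$ are joined by $k$ changes of the kind in Definition 1, the triangle inequality gives

$$
\mathbb E\,\|f(z,X(z))-f(z',X(z'))\|_1\le k\,\beta(\tau). \tag{4}
$$

Our lower bounds for randomized encoders use stability only through (4). Since couplings can be glued along a path, they remain valid if each pair of runs may be coupled optimally.

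## 3 Optimization

The reweighting algorithm of [1] solves a sequence of weighted ridge regressions. We use the same subproblem, restricted to $B$, with random weights. Put $q_v(x)=\|z_v-W_vx\|^2$. For $g\in[0,\infty)^m$ and $\mu>0$, let

$$
V(g)=\min_{x\in B}\Big\{\sum_{v=1}^m g_vq_v(x)+\mu\|x\|^2\Big\}, \tag{5}
$$

and let $x(g)$ be the unique minimizer.

**Algorithm 1** (Randomly Weighted Residuals).

*Input:* an example $z$ and a parameter $K>0$.

1. Draw $\kappa$ uniformly from $[K/2,K]$. Set $a=\kappa/m$ and $\mu=\kappa\lambda$.
2. Draw independent gamma variables $G_1,\dots,G_m$ of shape $a$ and rate 1, and an independent uniform $U\in[0,1]$.
3. If $U\le e^{-V(G)}$, output $x(G)$. Otherwise return to Step 2.

The motivation is the identity

$$
\mathbb E\exp\Big(-\sum_vG_vq_v(x)-\mu\|x\|^2\Big)=e^{-\kappa J_z(x)}. \tag{6}
$$

This is the classical scale-mixture representation [11], whose connection with subordinators is developed in [12]. It writes the Gibbs distribution as a mixture of Gaussians. The dimension enters that mixture through the Gaussian noise and through a determinant in the mixing weights. Algorithm 1 omits both, and our analysis shows that the resulting rule is still accurate. Sharing the rejection trials between inputs is the standard device of correlated sampling [13].

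## 4 Theoretical Analysis

### 4.1 The Regularization Threshold

**Theorem 1.** *Let $0<\tau\le1$.*

*(i) If $\lambda>1/8$, the exact minimizer satisfies $\beta(\tau)\le\tau+8\tau/(8\lambda-1)$.*

*(ii) If $\lambda=1/8$, the exact minimizer is unique and satisfies $\beta(\tau)\lesssim m^{2/3}\tau^{1/3}$. If $d=1$, $m\ge2$ and all $W_v=1$, then also $\beta(\tau)\gtrsim m^{2/3}\tau^{1/3}$.*

*(iii) For each $\lambda<1/8$ there are $\varepsilon_\lambda,b_\lambda>0$ with the following property. Let $d=1$, all $W_v=1$, and $0<\varepsilon\le\varepsilon_\lambda$. Every deterministic $\varepsilon$-accurate encoder has $\beta(\tau)\ge b_\lambda m$. Every randomized one has $\beta(\tau)\ge b_\lambda\min\{m,\tau/\varepsilon\}$.*

The exact minimizer always satisfies $\beta(\tau)\le\tau+m\Lambda$. Below the threshold, therefore, no sufficiently accurate deterministic rule improves on the trivial order $m$. Part (ii) shows that (3) can fail even when $J_z$ is strictly convex.

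### 4.2 A Lower Bound for All Encoders

For randomized encoders, Theorem 1 leaves the dependence on $\lambda$ undetermined. Our main result supplies it.

**Theorem 2.** *There are absolute constants $\lambda_0,\varepsilon_0>0$ with the following property. For all $\lambda\le\lambda_0$ and $m\ge1/\lambda$, there are $m$ scalar views of a space of dimension $\Theta(1/\lambda)$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $0<\tau\le1$, every $\varepsilon$-accurate encoder satisfies*

$$
\beta(\tau)\gtrsim\min\Big\{m,\frac{\tau}{\lambda\varepsilon}\Big\}.
$$

The penalty leaves room for about $1/\lambda$ coordinates with two wells each. If these coordinates were independent, a jump in one would disturb only its own views. We tie them together with an expander code [14], so that a jump disturbs a constant fraction of all views.

Codes are used for sensitivity lower bounds in [10], and the clustering of approximate codewords that we need is familiar from [15]. Here the code is realized by Cauchy losses and acts as an exact symmetry group of the unperturbed objective. The symmetry allows arbitrarily small $\varepsilon$, and no local testability is required. Our constants are extreme and have not been optimized.

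### 4.3 A Dimension-free Upper Bound

**Theorem 3.** *For all $\lambda,K>0$ and all view matrices of norm at most one, Algorithm 1 is $\varepsilon_K$-accurate, where*

$$
\varepsilon_K=\frac{2\,(1+\log(1+K\lambda))}{K\lambda}.
$$

*For every $\tau>0$, it satisfies*

$$
\beta(\tau)\le\tau+\min\{m\Lambda,\ \tau/\lambda+K\Lambda\tau\}.
$$

*Its expected number of trials is at most $\exp(K\min J_z)$.*

For $\varepsilon\le1$, the choice $K=10\log(e/\varepsilon)/(\lambda\varepsilon)$ gives $\varepsilon_K\le\varepsilon$. Let $\beta^*$ be the supremum, over all dimensions and view matrices, of the infimum of $\beta(\tau)$ over $\varepsilon$-accurate encoders. Theorems 2 and 3 give the following.

**Corollary 1.** *If $\lambda\le\lambda_0$, $0<\varepsilon\le\varepsilon_0$, $m\ge1/\lambda$ and $0<\tau\le1$, then*

$$
\min\Big\{m,\frac{\tau}{\lambda\varepsilon}\Big\}\ \lesssim\ \beta^*\ \lesssim\ \log\frac1\lambda\,\log\frac1\varepsilon\ \min\Big\{m,\frac{\tau}{\lambda\varepsilon}\Big\}.
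$$

At fixed accuracy, randomization thus removes the growth in $m$ from (3). The two theorems also give the cost of recovering (3) itself. Let $\lambda\le\lambda_0$, $m\ge1/\lambda$ and $\tau\le1$, with $\lambda m/\tau$ sufficiently large. On the views of Theorem 2, an encoder that obeys (3) at this $\tau$ must have $\varepsilon\gtrsim\sqrt{\tau/(\lambda m)}$. With $K=\Lambda^{-1}\sqrt{m/(\lambda\tau)}$, Algorithm 1 obeys (3) and has this accuracy up to logarithms.

### 4.4 View Insufficiency Analysis

It is argued in [1] that enough randomly selected views approximately restore the intact representation. Algorithm 1 gives a quantitative form of this principle. Suppose the pairs $(W_v,z_v)$ are i.i.d., with $\|W_v\|\le1$ and $\mathbb E\phi(z_v)<\infty$, and put

$$
\mathcal J(x)=\mathbb E\,\phi(z_1-W_1x)+\lambda\|x\|^2 .
$$

**Theorem 4.** *Let $\lambda\le1/16$ and $m\ge4/\lambda$. For every such distribution, Algorithm 1 with $K=\sqrt{m/\lambda}$ satisfies*

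$$
\mathbb E\,\mathcal J(X)-\min\mathcal J\lesssim\frac{\Lambda^2+\log(\lambda m)}{\sqrt{\lambda m}}.
$$

*For every estimator, some distribution of scalar views makes the left side at least $1/(200\sqrt{\lambda m})$.*

The lower bound is a routine testing argument. The new feature is that the upper bound involves neither $d$ nor the $D_v$. Direct use of vector contraction for Rademacher complexities [16] costs a factor $\sqrt{\max_vD_v}$, while the dimension-free analysis of regularized minimization in [17] requires convexity.

## 5 Toy Example

The failure of (3) can be checked by hand. Let $d=1$, $W_v=1$ and $\lambda=1/10$. Let $m$ be even, with half of the observations equal to $2$ and half equal to $-2$. Then

$$
J_z(x)=\tfrac12\log\big((x^2-3)^2+16\big)+x^2/10 .
$$

The derivative with respect to $u=x^2$ has the sign of $(u-1)(u+5)$, so the minimizers are $x=\pm1$.

Move one observation from $2$ to $2+t$. To first order, the value at $1$ rises by $t/m$ and the value at $-1$ rises by $3t/(5m)$. The minimizer therefore jumps as $t$ crosses zero, and in the limit every loss switches between $\log2$ and $\log10$. Hence $\beta(\tau)\ge m\log5$ for every $\tau>0$, whereas the right side of (3) tends to zero with $\tau$.

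## 6 Conclusion

For small $\lambda$ and $\varepsilon$, $\tau\le1$ and at least $1/\lambda$ views, the optimal worst-case multi-view stability is $\min\{m,\tau/(\lambda\varepsilon)\}$ up to logarithms. Scalar views already force this value, and views of arbitrary dimension cost at most logarithmic factors more. Below $\lambda=1/8$, sufficiently accurate encoders need randomization to avoid worst-case stability of order $m$. We have not determined whether the logarithms in Corollary 1 are necessary. All results concern inference with given view matrices.

## 7 Proofs

### 7.1 Proof of Theorem 1

Let $z,\hat z$ be as in Definition 1, with minimizers $x,\hat x$, and put $\ell=\|x-\hat x\|$. By (1),

$$
\|\nabla J_z(\hat x)\|\le2\tau/m,\qquad \|f(z,x)-f(\hat z,\hat x)\|_1\le\tau+m\ell. \tag{7}
$$

**Part (i).** We have $\nabla^2J_z\succeq(2\lambda-\frac14)I$, so $(2\lambda-\frac14)\ell\le2\tau/m$. Now apply (7).

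**Part (ii).** Along a line with arclength parameter $t$, each $f_v$ equals a constant plus $\phi(\gamma(t-t_0))$ for some $t_0$ and some $\gamma\in[0,1]$. The second derivative of $f_v+\|x\|^2/8$ along the line is

$$
\gamma^2\chi(\gamma(t-t_0))+(1-\gamma^2)/4\ge0 .
$$

Consider the segment from $x$ to $\hat x$. It lies in $B$, so $\ell\le8$. If $\gamma\le1/2$, the second derivative is at least $3/16$. Otherwise, on at least half of the segment, $\gamma(t-t_0)$ is at distance at least $\gamma\ell/8$ from both $\pm\sqrt3$. There (2) gives a lower bound of order $\ell^2$.

In both cases the integral over the segment is $\gtrsim\ell^3$. Averaging over $v$ and using (7) gives $\ell^3\lesssim\tau/m$. This proves the upper bound. The same argument with $\hat z=z$ and $\tau=0$ proves uniqueness.

For the lower bound, take all $z_v=3\sqrt3$ and use the variable $r=3\sqrt3-x$. The derivative of the objective in $r$ vanishes at $\sqrt3$, and its second derivative is $\chi(r)$. The derivative is therefore $\lesssim(r-\sqrt3)^3$ on $[\sqrt3,2]$.

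Increasing $z_1$ by $\tau$ adds $(\phi'(r+\tau)-\phi'(r))/m\le-0.16\,\tau/m$ to the derivative on this interval. By convexity, the new minimizer satisfies $r-\sqrt3\gtrsim(\tau/m)^{1/3}$. Each of the other $m-1$ losses thus increases by $\gtrsim(\tau/m)^{1/3}$.

**Part (iii).** Let $h(r)=\phi(r)+\lambda r^2$. Since $h''(\sqrt3)<0$, the function $h$ lies strictly above its convex envelope at $\sqrt3$. As $h$ is superlinear, some line of slope $p$ lies below $h$ and touches it at points $r_1<\sqrt3<r_2$.

The derivative $h'(r)$ has the sign of $r$, so $p>0$ and $r_1>0$. By (2), $h''$ is negative on a single interval of $(0,\infty)$, so $h'=p$ has at most three solutions. A third point of contact would give five solutions by Rolle's theorem. Hence there are exactly two.

Put $\theta=p/(2\lambda)$ and $r=\theta-x$. When all observations equal $\theta$, the objective is $J^0(r)=h(r)-pr+\lambda\theta^2$. Its minimizers are exactly $r_1$ and $r_2$. Also,

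$$
\Delta:=\phi'(r_1)-\phi'(r_2)=2\lambda(r_2-r_1)>0 .
$$

Fix $\eta>0$ with $2\eta+14\eta/\Delta\le1/2$ and $8\eta\le\phi(r_2)-\phi(r_1)$. Say that a point is *near* $r_i$ if it is within $\eta$ of $r_i$. For $\varepsilon\le\eta^2$, set

$$
\zeta=\varepsilon/\eta,\qquad P=\lceil m\zeta/\eta\rceil\le m,\qquad t=m\zeta/P\le\eta .
$$

Let $\mathcal Z$ consist of the inputs whose first $P$ entries are within $t$ of $\theta$ and whose other entries equal $\theta$. For $z\in\mathcal Z$ we have $|J_z-J^0|\le\zeta$. Thus $R(z)=\theta-X(z)$ has expected excess at most $\varepsilon+2\zeta$ for $J^0$. At points near neither minimizer, the excess of $J^0$ is bounded below by a positive constant. If $\varepsilon_\lambda$ is small enough, Markov's inequality shows that $R(z)$ is near $r_1$ or $r_2$ with probability at least $1-\eta$, for every $z\in\mathcal Z$.

Let $z^\pm\in\mathcal Z$ have their first $P$ entries equal to $\theta\pm t$. By Taylor's theorem, $J_{z^\pm}$ differs from $J^0\pm\zeta\phi'$ by at most $\zeta\eta$. Comparing the outputs with $r_2$ and $r_1$, respectively, gives

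$$
\mathbb E\phi'(R(z^+))\le\phi'(r_2)+3\eta,\qquad \mathbb E\phi'(R(z^-))\ge\phi'(r_1)-3\eta .
$$

If $R(z^+)$ is near $r_1$ with probability $w$, then (1) gives $\mathbb E\phi'(R(z^+))\ge\phi'(r_2)+w\Delta-4\eta$. Hence $w\le7\eta/\Delta$. Likewise, $R(z^-)$ is near $r_2$ with probability at most $7\eta/\Delta$. So with probability at least $1/2$, $R(z^+)$ is near $r_2$ and $R(z^-)$ is near $r_1$.

Whenever two inputs in $\mathcal Z$ have outputs near different minimizers, each of the $m$ losses differs by at least $\phi(r_2)-\phi(r_1)-4\eta\ge4\eta$. The inputs $z^\pm$ are joined within $\mathcal Z$ by

$$
P\lceil2t/\tau\rceil\le1+3m\varepsilon/(\eta^2\tau)
$$

changes of size at most $\tau$. Inequality (4) now gives the randomized bound.

For a deterministic encoder, every output along this path is near $r_1$ or $r_2$, and the two endpoints are near different minimizers. Some single change therefore switches between them, and $\beta(\tau)\ge4\eta m$. ∎

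### 7.2 Proof of Theorem 2

Let $\delta=2^{-13}$. We first recall a standard expansion property [14], with a proof to fix the constants.

**Lemma 1.** *If $16$ divides $n$, there is a list of $n/2$ subsets of $[n]$, called blocks, with the following properties. Each block has size 16, and each index lies in eight blocks. For every $U\subseteq[n]$ with $|U|\le\delta n$, at least $|U|$ blocks meet $U$ in exactly one point.*

*Proof.* Take eight independent uniform partitions of $[n]$ into blocks of size 16. Fix $U$ of size $1\le u\le\delta n$ and expose its $8u$ incidences one at a time. Each falls in a block already met with conditional probability at most $15u/(n-u)\le32u/n$. The probability that some $U$ has at least $3u$ such repetitions is at most

$$
\sum_{1\le u\le\delta n}(en/u)^u\,2^{8u}(32u/n)^{3u}\le\sum_{u\ge1}(e/8)^u<1 .
$$

Outside this event, every $U$ meets more than $5u$ blocks. It therefore meets more than $2\cdot5u-8u=2u$ blocks exactly once. ∎

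For $y\in\{\pm1\}^n$, let $\operatorname{viol}(y)$ count the blocks $S$ with $\prod_{i\in S}y_i=-1$. The code $\mathcal C=\{y:\operatorname{viol}(y)=0\}$ is a group under the coordinatewise product $\circ$, and its binary dimension is at least $n/2$.

Let $\mathcal Y=\{y:\operatorname{viol}(y)\le\delta n/4\}$. A block containing exactly one disagreement between $y$ and $y'$ is violated by one of them. By Lemma 1, two elements of $\mathcal Y$ therefore have Hamming distance at most $\delta n/2$ or more than $\delta n$. It follows that being within distance $\delta n/2$ is an equivalence relation on $\mathcal Y$. Fix a representative of each class.

**Step 1: Realizing the code by views.** Set

$$
b=2(2^{18}+1)+2^{14},\qquad A=\exp(2600\,b/\delta),\qquad \lambda_0=\frac1{16A^2},\qquad \varepsilon_0=\frac1{800\,b}.
$$

The latent dimension $n$ is the largest multiple of 16 with $\lambda A^2n\le1$. Then $n\ge1/(2\lambda A^2)$ and $m\ge A^2n\ge2bn$.

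The *base system* consists of the following $bn$ scalar views.

- *Anchors.* For each $i$ and each sign, take $2^{18}+1$ views with row $e_i^{\mathsf T}$ and observation $\pm A$.
- *Checks.* For each block $S$ and each $\sigma\in\{\pm1\}^S$ with product $1$, take one view with row $\sigma^{\mathsf T}/16$, supported on $S$, and observation $A$.

Let $L(x)$ be the sum of their losses. For $x\in\mathbb R^n$, write $y=\operatorname{sign}(x)$, with $\operatorname{sign}(0)=1$, and $\xi=x-Ay$. Define

$$
\mathcal D(x)=\sum_i\phi(\xi_i)+2\operatorname{viol}(y)\log A .
$$

We claim that

$$
L(x)-L(A\mathbf 1)\ge\mathcal D(x)-7bn. \tag{8}
$$

A pair of opposite anchors for coordinate $i$ has total loss at least $\phi(\xi_i)+2\log A$.

At $Ay$, a check has residual $Ak/8$, where $k$ counts the disagreements between $\sigma$ and $y$ on $S$. Exactly one check of each satisfied block has $k=0$, and no check of a violated block does. Every check with $k\ge1$ has loss at least $2\log A-\log64$.

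By (1), passing from $Ay$ to $x$ lowers the loss of a check by at most $\log2+\sum_{i\in S}\phi(\xi_i)$. Each index occurs in $2^{18}$ checks and in $2^{18}+1$ anchor pairs. Let $N$ be the number of base views with nonzero residual at $A\mathbf 1$. We obtain

$$
L(x)\ge2N\log A+\mathcal D(x)-bn\log128 .
$$

All residuals at $A\mathbf 1$ have magnitude at most $2A$, so $L(A\mathbf 1)\le2N\log A+bn\log5$. Since $\log640<7$, this proves (8).

**Step 2: The inputs.** Let $M=\lfloor m/(2bn)\rfloor\ge1$, so that $m\le4bMn$. Take $M$ copies of the base system. For each $i$, add $M$ *probes* with row $e_i^{\mathsf T}/A$. Complete the list to $m$ views with zero rows and zero observations. All rows have norm at most one and are independent of $\varepsilon$ and $\tau$.

Put

$$
T=20m\varepsilon/n,\qquad P=\lceil10T\rceil,\qquad t=T/P\le1/10 .
$$

Since $10T\le800bM\varepsilon\le M$, we have $P\le M$. For $s\in\{\pm1\}^n$, define the input $z^s$ by letting the first $P$ probes of coordinate $i$ observe $ts_i$ and the remaining probes observe zero. The other observations are as above.

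Let $\psi(u)=(\phi(u+t)-\phi(u-t))/(2t)$. This function is odd and satisfies $|\psi|\le1$. Splitting each probe loss into its even and odd parts gives

$$
mJ_{z^s}(x)=H(x)-T\sum_is_i\psi(x_i/A), \tag{9}
$$

where $H$ does not depend on $s$. It is the sum of $ML$, the term $m\lambda\|x\|^2$, and nonnegative even functions of single coordinates. Multiplying $x$ by a codeword permutes the base losses. Hence

$$
H(w\circ x)=H(x)\qquad\text{for all }w\in\mathcal C. \tag{10}
$$

Let $x^*$ minimize $H$, with value $H^*$ and sign vector $y^*$. We have $H\ge ML$ and $H^*\le H(A\mathbf 1)\le ML(A\mathbf 1)+m+Mn$. Together with (8), these give

$$
\mathcal D(x)\le(H(x)-H^*)/M+12bn .
$$

Write $X^s=X(z^s)$. Accuracy and (9) imply $\mathbb EH(X^s)\le H^*+2Tn+m\varepsilon\le H^*+Mn$. Therefore

$$
\mathcal D(x^*)\le13bn,\qquad \mathbb E\,\mathcal D(X^s)\le13bn\quad\text{for every }s. \tag{11}
$$

**Step 3: Accuracy forces correlation with the input.** The value $\psi(u)$ is the average of $\phi'$ over $[u-t,u+t]$, and $1-\phi'(u)=(1-u)^2/(1+u^2)$. Thus $|\psi(x_i/A)-y_i|\le0.04$ whenever $|\xi_i|\le A/10$. The number of other indices is at most $\mathcal D(x)/\phi(A/10)\le\mathcal D(x)/(2600b)$. Consequently,

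$$
\sum_i|\psi(x_i/A)-y_i|\le0.04n+\frac{\mathcal D(x)}{1300\,b}. \tag{12}
$$

By (11), the right side is at most $0.05n$ at $x^*$, and at most $0.05n$ in expectation at $X^s$.

Choose $I\subseteq[n]$ with $|I|\ge n/2$ such that $\mathcal C$ projects bijectively onto $\{\pm1\}^I$. Let $s$ be uniform and independent of the seed. Let $w\in\mathcal C$ be the codeword with $w_i=s_iy_i^*$ for $i\in I$. For $i\notin I$, the sign $s_i$ is independent of $w$. Hence

$$
\mathbb E\sum_is_i\psi(w_ix_i^*/A)=\sum_{i\in I}y_i^*\psi(x_i^*/A)\ge0.45n .
$$

By (9) and (10), $\mathbb E\min_x mJ_{z^s}(x)\le H^*-0.45Tn$. Since $H(X^s)\ge H^*$ and $m\varepsilon=0.05Tn$, accuracy implies

$$
\mathbb E\sum_is_i\psi(X_i^s/A)\ge0.4n. \tag{13}
$$

**Step 4: Correlation forces a large jump.** Call $x$ *good* if

$$
\mathcal D(x)\le1300bn=\tfrac12\delta n\log A .
$$

By (11), each $X^s$ is good with probability at least $0.99$. If $x$ is good, its sign vector lies in $\mathcal Y$, and we let $\rho(x)$ be the representative of its class. Otherwise put $\rho(x)=0$.

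We have $\|y-\rho(x)\|_1\le\delta n$ for good $x$, and $\|y-\rho(x)\|_1=n$ otherwise. Combining this with (12) and (13),

$$
\mathbb E\sum_is_i\rho_i(X^s)\ge(0.4-0.05-\delta-0.01)n\ge0.33n .
$$

So there are an index $i$ and fixed vectors $s,s'$, differing only at $i$, such that $\mathbb E[\rho_i(X^s)-\rho_i(X^{s'})]\ge0.66$. The two values of $\rho$ then differ with probability at least $0.33$. With probability at least $0.31$, both outputs are good and their sign vectors lie in different classes.

On this event the sign vectors disagree in more than $\delta n$ coordinates. Let $y$ and $\xi$ belong to $X^s$. For each coordinate $j$ of disagreement, an anchor of coordinate $j$ with observation $Ay_j$ has loss $\phi(\xi_j)$ at $X^s$ and loss at least $2\log A$ at $X^{s'}$. Use one such anchor from each copy of the base system. The two loss vectors then have $\ell_1$ distance at least

$$
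M\big(2\delta n\log A-\tfrac12\delta n\log A\big)=3900\,bMn\ge975m .
$$

In particular, their expected distance is at least $m$.

The inputs $z^s$ and $z^{s'}$ differ by $2t$ in $P$ scalar views. They are joined by $P\lceil2t/\tau\rceil\le1+12T/\tau$ changes of size at most $\tau$. By (4) and $n\gtrsim1/\lambda$,

$$
\beta(\tau)\ge\frac{m}{1+240m\varepsilon/(n\tau)}\gtrsim\min\Big\{m,\frac{\tau}{\lambda\varepsilon}\Big\}.\qquad∎
$$

### 7.3 Proof of Theorem 3

For fixed $\kappa$, let $\Gamma$ be the law of the proposed weights and put $Z=\int e^{-V}d\Gamma$. The accepted weights have law $d\pi=Z^{-1}e^{-V}d\Gamma$. Evaluating (5) at a minimizer of $J_z$ and using (6) gives

$$
e^{-\kappa\min J_z}\le Z\le1. \tag{14}
$$

The expected number of trials is $1/Z$, which proves the last assertion of the theorem.

The minimizer in (5) is unique and $B$ is compact. By the envelope theorem, $V$ is continuously differentiable in $g$, $\mu$ and $z$, with

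$$
\partial_{g_v}V=q_v(x(g)),\qquad \partial_\mu V=\|x(g)\|^2,\qquad \nabla_{z_v}V=2g_v(z_v-W_vx(g)).
$$

**Lemma 2.** *For each $v$,*

$$
\mathbb E_\pi\big[G_v\,(1+q_v(x(G)))\big]=a. \tag{15}
$$

*Moreover, for $s\ge0$ and $q=q_v(x(g))$, the increment $\Delta_v(s)=V(g+se_v)-V(g)$ satisfies*

$$
\frac{sq}{1+s/\mu}\le\Delta_v(s)\le sq. \tag{16}
$$

*Proof.* The function $g_v^ae^{-g_v-V(g)}$ vanishes at $g_v=0$ and as $g_v\to\infty$. Its derivative in $g_v$ therefore integrates to zero, which gives (15).

The upper bound in (16) follows by using $x(g)$ as a competitor. For the lower bound, let $x\in B$ be at distance $\ell$ from $x(g)$. By strong convexity, the objective in (5) at $x$ is at least $V(g)+\mu\ell^2$. Also, $q_v(x)\ge(\sqrt q-\ell)_+^2$. The minimum of $\mu\ell^2+s(\sqrt q-\ell)_+^2$ over $\ell\ge0$ is $sq/(1+s/\mu)$. ∎

**Accuracy.** We differentiate $Z$ with respect to $\kappa$. The gamma process $(S_a)_{a\ge0}$ is a driftless subordinator with Lévy measure $e^{-s}ds/s$ [18]. For a bounded $C^1$ function $F$ with bounded derivative, it satisfies

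$$
\frac d{da}\mathbb EF(S_a)=\mathbb E\int_0^\infty\big(F(S_a+s)-F(S_a)\big)\,e^{-s}\frac{ds}s .
$$

The function $e^{-V}$ and its first derivatives in $g$ and $\mu$ are bounded and continuous, because $x(g)\in B$. We may thus apply this formula in each coordinate. Since $a=\kappa/m$ and $\mu=\kappa\lambda$, the chain rule gives

$$
-\frac d{d\kappa}\log Z=\mathbb E_\pi\Big[\lambda\|x(G)\|^2+\frac1m\sum_v\int_0^\infty(1-e^{-\Delta_v(s)})\,e^{-s}\frac{ds}s\Big]. \tag{17}
$$

If $\Delta_v(s)$ were equal to $sq$, the integral would be $\log(1+q)$ by Frullani's formula, and the bracket would be $J_z(x(G))$. By (16) and the inequality $qe^{-qw}\le1/(ew)$,

$$
e^{-\Delta_v(s)}-e^{-sq}\le\int_{s/(1+s/\mu)}^sqe^{-qw}\,dw\le\frac1e\log(1+s/\mu).
$$

This bound depends neither on $q$ nor on any dimension. Substituting it into (17) yields

$$
\mathbb E_\pi J_z(x(G))\le-\frac d{d\kappa}\log Z+\mathcal E(\kappa\lambda), \tag{18}
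$$

where

$$
\mathcal E(\mu)=\frac1e\int_0^\infty\log(1+s/\mu)\,e^{-s}\frac{ds}s .
$$

For $u>0$,

$$
\int_0^u\log(1+s/\mu)\,d\mu=u\log(1+s/u)+s\log(1+u/s)\le s\big(1+\log(1+u)+\log_+(1/s)\big).
$$

Hence $\int_0^u\mathcal E(\mu)\,d\mu\le(2+\log(1+u))/e\le1+\log(1+u)$.

Integrate (18) over $[\kappa_0,K]$. Use the upper bound in (14) at $\kappa_0$ and the lower bound at $K$, and then let $\kappa_0\downarrow0$. This gives

$$
\int_0^K\big(\mathbb E_\pi J_z(x(G))-\min J_z\big)\,d\kappa\le\frac{1+\log(1+K\lambda)}{\lambda}.
$$

The integrand is nonnegative, so its average over $[K/2,K]$ is at most $\varepsilon_K$.

**Stability.** Fix $\kappa$. Let $z(u)$ move at unit speed from $z$ to $\hat z$ in one coordinate of view $k$. Write $p_u$ and $Z_u$ for $e^{-V}$ and $Z$ at $z(u)$. Since $|\partial_uV|\le2g_k\sqrt{q_k}\le g_k(1+q_k)$, identity (15) gives

$$
\int|\partial_up_u|\,d\Gamma\le aZ_u .
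$$

It follows that $Z_{u+h}\le e^{ah}Z_u$ and $\int|p_{u+h}-p_u|\,d\Gamma\le(e^{ah}-1)Z_u$.

Run the algorithm on $z(u)$ and $z(u+h)$ with the same seed. Consider the first trial accepted by at least one run. The probability that the other run rejects it is

$$
\frac{\int|p_{u+h}-p_u|\,d\Gamma}{\int\max\{p_{u+h},p_u\}\,d\Gamma}\le e^{ah}-1 .
$$

Subdivide the path, take a union bound, and let the mesh tend to zero. The runs on $z$ and $\hat z$ accept different trials with probability at most $a\tau$.

If they accept the same weights $G$, they minimize over $B$ two $2\mu$-strongly convex functions whose gradients differ by at most $2G_k\tau$. The outputs are then within $G_k\tau/\mu$ of each other. By (15), the weights accepted on input $z$ satisfy $\mathbb EG_k\le a$.

Changing $z$ to $\hat z$ at a fixed latent point changes only one loss, by at most $\tau$. Adding the three contributions, the expected change of the loss vector is at most

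$$
\tau+m\,\frac{a\tau}{\mu}+m\Lambda\,a\tau=\tau+\frac\tau\lambda+\kappa\Lambda\tau .
$$

Now use $\kappa\le K$. The bound $\tau+m\Lambda$ holds because both outputs lie in $B$. ∎

### 7.4 Proof of Theorem 4

**Upper bound.** Our choice of $K$ gives $a\le1/\sqrt{\lambda m}\le1$ and $\mu\ge1$. Fix $\kappa$ and the data. Let $X^{-k}$ be the output when view $k$ is deleted while $a$ and $\mu$ are kept fixed, and let $\pi^{-k}$ be the corresponding law of the accepted weights.

Under $\pi$, the law of $G_{-k}$ has a density with respect to $\pi^{-k}$ proportional to $\mathbb E e^{-\Delta_k(S_a)}$, where the increment is taken at $g_k=0$. Let $q$ be the value of $q_k(x(g))$ at that point. By (16), $\frac q2\min\{s,1\}\le\Delta_k(s)\le qs$. Since $\mathbb P(S_a>1)\le a\le1$,

$$
(1+q)^{-a}\le\mathbb E e^{-\Delta_k(S_a)}\le(1+q/2)^{-a}+ae^{-q/2}\le e^{2a}(1+q)^{-a}.
$$

The oscillation of $\log(1+q)$ is at most $\Lambda$. The normalized density is therefore at least $e^{-a(\Lambda+2)}$ everywhere. So the weights of the other views can be coupled to agree except with probability $a(\Lambda+2)$.

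When they agree, adding the two first-order optimality inequalities gives

$$
2\mu\|X-X^{-k}\|\le G_k\|\nabla q_k(X)\|\le G_k(1+q_k(X)).
$$

By (15), every function $F(x)=\phi(z'-W'x)$ with $\|W'\|\le1$ therefore satisfies

$$
|\mathbb EF(X)-\mathbb EF(X^{-k})|\le\gamma:=\frac{\Lambda(\Lambda+2)}{\sqrt{\lambda m}}+\frac1{2\lambda m}.
$$

Let $f_0$ be the loss of a fresh view, and now average over the data and $\kappa$ as well. Since $X^{-k}$ is independent of views $0$ and $k$,

$$
\mathbb Ef_0(X)\le\mathbb Ef_0(X^{-k})+\gamma=\mathbb Ef_k(X^{-k})+\gamma\le\mathbb Ef_k(X)+2\gamma .
$$

Average over $k$ and add the penalty. Theorem 3 and the inequality $\mathbb E\min J_z\le\min\mathcal J$ give $\mathbb E\mathcal J(X)\le\min\mathcal J+\varepsilon_K+2\gamma$, which is the stated bound.

**Lower bound.** We use Assouad's method. Let $n=\lfloor1/(16\lambda)\rfloor$, so that $\nu=\lambda n\in[1/32,1/16]$, and let $\alpha=\frac14\sqrt{n/m}$. Given $s\in\{\pm1\}^n$, generate a view as follows. Choose $i\in[n]$ uniformly and use the row $e_i^{\mathsf T}$. Observe $\sqrt3$ with probability $(1+\alpha s_i)/2$, and $-\sqrt3$ otherwise. Then

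$$
\mathcal J(x)=\frac1n\sum_i\big(h_0(x_i)-\alpha s_ih_1(x_i)\big),
$$

where

$$
h_0(u)=\tfrac12\log\big((u^2-2)^2+12\big)+\nu u^2,\qquad h_1(u)=\tfrac12\big(\phi(u+\sqrt3)-\phi(u-\sqrt3)\big).
$$

As a function of $u^2$, $h_0$ decreases on $[0,1]$ and increases on $[2,\infty)$. It therefore has a minimizer $u^*\in[1,\sqrt2]$, and $h_1(u^*)\ge h_1(1)>1/2$. The function $h_1$ is odd and has the sign of its argument. Comparing each coordinate with $s_iu^*$ gives

$$
\mathcal J(x)-\min\mathcal J\ge\frac{\alpha}{2n}\,\#\{i:s_ix_i\le0\}.
$$

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of their $m$ views is

$$
\frac{m\alpha}n\log\frac{1+\alpha}{1-\alpha}\le\frac{3m\alpha^2}n=\frac3{16}.
$$

By Pinsker's inequality, their total variation distance is below $1/2$. For uniform $s$, every estimator therefore has $\mathbb P(s_iX_i\le0)\ge1/4$ for each $i$. For some $s$, its expected excess is at least $\alpha/8\ge1/(200\sqrt{\lambda m})$. ∎
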